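# Structured trust regions can fail to identify curved active constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trust region algorithms for partially separable problems with convex constraints in which every element function has its own radius. Conn, Gould and Toint left open whether their theorem on finite identification of the active set survives under weaker decrease conditions. We show that it does not, even with exact second derivatives and global minimization of the models. On a separable polynomial problem in two variables, suitably chosen starting data produce iterates that converge to the unique critical point, where strict complementarity holds, while remaining in the interior of the feasible set.

We then locate the obstruction. Suppose that gradients and steps are exact, that model Hessians are bounded, and that the iterates converge to a point with independent active gradients and positive multipliers. We prove finite identification under either second-order sufficiency or a constant rank condition, which always holds for linear constraints. The rank condition is sharp: whenever it fails for a subspace, there is a smooth two-element problem, with two additional free variables, on which the correct active set is lost infinitely often.

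**Keywords:** trust region methods, partial separability, convex constraints, active set identification, counterexample.

## 1 Introduction

Many algorithms for constrained optimization find the constraints active at a nondegenerate solution after finitely many iterations. Burke and Moré [1] characterized the convergent sequences with this property. For trust region methods with a single radius, identification has been established for bounds [6], linear constraints [2] and general convex constraints [4].

Conn, Gould and Toint [7] proposed giving a separate radius to each element of a partially separable objective. The resulting region can be arbitrarily thin in some directions compared with others, so the single-radius theory does not apply. They proved identification by assuming that a step which misses the correct active set achieves a model decrease proportional to the *largest* relevant radius. In [7, Section 5.3] they considered weaker conditions, based on the smallest radius and the length of the step. They reported that they could not prove identification for general convex constraints under these conditions. Structured trust regions were developed further in [5] and [11], and have recently been used in derivative-free optimization [9]. We know of no resolution of the identification question.

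It is natural to expect the difficulty to disappear if the models are accurate and are minimized exactly. We show that this expectation is wrong, using the problem

$$\min\ (-x^2-4x^{12})+(y+7y^6)\quad\text{subject to}\quad x^2-x^{14}+x^{16}\le y\le \tfrac15. \tag{1.1}$$

We take Newton models, globally optimal steps and the constants suggested in [7]. For suitable starting points and radii, the iterates converge to the solution and none of them lies on the boundary. Yet the boundary constraint is active at the solution with multiplier one. The run satisfies all three decrease conditions (2.47), (5.7) and (5.8) of [7] for the usual projected gradient measure.

The cause is geometric. The projection of the active manifold onto the variables of an element loses rank at the solution. We prove that, for convergent runs with exact steps and under the usual regularity assumptions, failure requires such a loss of rank for some group of elements. Conversely, every loss of rank can be turned into a failure once two free variables are added. This applies, for instance, to the Euclidean ball.

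Section 2 states the problem and the algorithm. Section 3 analyzes (1.1). The positive results and their converse are proved in Section 4. Section 5 considers inexact steps and a second reading of the question in [7], and Section 6 concludes.

## 2 The problem and the algorithm

### 2.1 Assumptions

We minimize $f=\sum_{i=1}^p f_i$ over $X\subseteq\mathbf R^n$. The Euclidean norm is $\|\cdot\|$, the projection onto $X$ is $P_X$, and the normal cone to $X$ at $x$ is $N_X(x)$.

Element $i$ has a range subspace $\mathcal R_i$, with orthogonal projector $P_i$ and norm $\|\cdot\|_{(i)}$. These subspaces span $\mathbf R^n$. We allow $\mathcal R_i=\mathbf R^n$, so that the classical method is the case $p=1$. We fix $\sigma\ge1$ such that $\|v\|/\sigma\le\|v\|_{(i)}\le\sigma\|v\|$ on each $\mathcal R_i$.

**AS.1** Each $f_i$ is continuously differentiable, $f_i(x)=f_i(P_ix)$, and $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|P_i(x-y)\|$ for $x,y\in X$, where $L\ge1$.

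**AS.2** $X=\{x\mid c_j(x)\le0,\ j=1,\dots,n_c\}$, where the $c_j$ are convex and continuously differentiable.

**AS.3** The element models are
$$m_{i,k}(x_k+s)=f_i(x_k)+\langle\nabla f_i(x_k),s\rangle+\tfrac12\langle P_is,H_{i,k}P_is\rangle,$$
with $H_{i,k}$ symmetric and $\|H_{i,k}\|\le L$.

We write $m_k=\sum_i m_{i,k}$, $g_k=\nabla f(x_k)$ and $A(x)=\{j\mid c_j(x)=0\}$. The criticality measure is
$$\alpha_k=\|P_X(x_k-g_k)-x_k\|.$$

### 2.2 The algorithm

We use the acceptance test and radius updates of [7] with exact steps. The constants satisfy $0<\gamma_1\le\gamma_2<1\le\gamma_3$, $0<\eta_1\le\eta_2<\eta_3<1$, $0<\mu_1<\mu_2<1$ and

$$\eta_2-\eta_1\ge\frac{p-1}{p}(\mu_1+\mu_2). \tag{2.1}$$

**Algorithm**

**step 0: initialization.** Take $x_0\in X$ and positive radii $\Delta_{i,0}$, and set $k=0$.

**step 1: the step.** Let $x_k+s_k$ be a global minimizer of $m_k$ on
$$B_k=\{x\in X\mid \|P_i(x-x_k)\|_{(i)}\le\Delta_{i,k},\ i=1,\dots,p\}.$$
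Let $\delta f_k$, $\delta m_k$, $\delta f_{i,k}$ and $\delta m_{i,k}$ be the decreases in $f$, $m_k$, $f_i$ and $m_{i,k}$ from $x_k$ to $x_k+s_k$. Define the element errors
$$\epsilon_{i,k}=\delta m_{i,k}-\delta f_{i,k}=f_i(x_k+s_k)-m_{i,k}(x_k+s_k).$$

**step 2: acceptance.** If $\delta f_k\ge\eta_1\delta m_k$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.

**step 3: rating the elements.** Element $i$ is *negligible* if $|\delta m_{i,k}|\le\mu_1\delta m_k/p$, and *meaningful* otherwise.

- A meaningful element is *good* if $\epsilon_{i,k}\le(1-\eta_3)\delta m_k/p$, *poor* if $\epsilon_{i,k}>(1-\eta_2)\delta m_k/p$, and *fair* otherwise.
- A negligible element is *good* if $|\delta f_{i,k}|\le\mu_2\delta m_k/p$, and *poor* otherwise.

**step 4: the radii.** Choose $\Delta_{i,k+1}/\Delta_{i,k}$ in $[\gamma_1,\gamma_2]$ for a poor element and in $[\gamma_2,1]$ for a fair one. For a good element, choose it in $[1,\gamma_3]$ if the iteration is successful, and equal to 1 if not. Increase $k$ and go to step 1.

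**End of Algorithm**

The *Newton variant* takes $H_{i,k}=\nabla^2f_i(x_k)$ and always selects the largest ratio allowed in step 4. The values suggested in [7] are

$$\gamma_1=0.1,\ \gamma_2=\tfrac12,\ \gamma_3=2,\quad \eta_1=0.01,\ \eta_2=\tfrac14,\ \eta_3=\tfrac34,\quad \mu_1=0.05,\ \mu_2=0.1. \tag{2.2}$$

With these values, the Newton variant halves, keeps or doubles each radius.

We set $\Delta_{min,k}=\min_i\Delta_{i,k}$ and $\theta=\min\{1-\eta_3,\mu_2-\mu_1\}/p$. The following observation is essentially contained in the proof of [7, Theorem 5].

**Lemma 1** *Assume AS.1–AS.3. If $|\epsilon_{i,k}|\le\theta\,\delta m_k$, then element $i$ is good. Moreover, there is a constant $\kappa_1$ such that*

$$\Delta_{min,k+1}<\Delta_{min,k}\quad\Longrightarrow\quad\delta m_k\le\kappa_1\Delta_{min,k+1}^2. \tag{2.3}$$

**Proof.** The first claim follows from step 3 and the inequality $|\delta f_{i,k}|\le|\delta m_{i,k}|+|\epsilon_{i,k}|$. For the second, let $i$ attain $\Delta_{min,k+1}$. Its radius has decreased, so the element is not good. Hence
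$$\theta\,\delta m_k<|\epsilon_{i,k}|\le L\|P_is_k\|^2\le L\sigma^2\Delta_{i,k}^2\le L\sigma^2\gamma_1^{-2}\Delta_{min,k+1}^2.\qquad\square$$

## 3 A polynomial problem whose active constraint is never found

In this section points are written $(x,y)$, and
$$f_1(x)=-x^2-4x^{12},\qquad f_2(y)=y+7y^6,\qquad b(x)=x^2-x^{14}+x^{16}.$$
Both element norms are the absolute value.

**Theorem 2** *Problem (1.1) has a compact convex feasible set. Its only critical point is the origin, where the constraint $b(x)\le y$ is active with multiplier one.*

*There is a $t_*>0$ with the following property. Apply the Newton variant with the constants (2.2), starting from $(t_0,t_0^2)$ with radii $\Delta_{1,0}=\frac92|t_0|$ and $\Delta_{2,0}=126t_0^2$, where $0<|t_0|\le t_*$. Then*

$$(x_k,y_k)=(t_j,t_j^2),\qquad t_j=(-\tfrac18)^jt_0,\qquad j=\lfloor k/10\rfloor. \tag{3.1}$$

*Every iterate is interior to $X$, and $\delta m_k\ge\alpha_k^2$ for all $k$.*

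**Proof.** *The problem.* The function $b''(x)=2-182x^{12}+240x^{14}$ is smallest at $x^2=0.65$, where it equals $2-26(0.65)^6>0$. Thus $b$ is convex and nonnegative. Since $b(\frac12)>\frac15$, we have $|x|<\frac12$ on $X$.

As $f_2'>0$ on $X$, every critical point lies on the curve $y=b(x)$. For $0<|x|<\frac12$,
$$\frac1{x^{11}}\frac{d}{dx}f(x,b(x))=42\Big(\frac{b(x)}{x^2}\Big)^5\frac{b'(x)}x-48-14x^2+16x^4>83-48-4>0.$$
The origin is therefore the only critical point, and hence the global minimizer. Its multiplier is one because $\nabla f(0,0)=(0,1)$.

*The scaled subproblem.* Consider an iteration at $(t,t^2)$ with radii $r_1|t|$ and $r_2t^2$, where $r_1$ and $r_2$ are fixed and $t\ne0$ is small. Substitute $x=t\xi$ and $y=t^2\zeta$. The second-order Taylor polynomials of $\xi^{12}$ and $\zeta^6$ at 1 are
$$U(\xi)=66\xi^2-120\xi+55,\qquad V(\zeta)=15\zeta^2-24\zeta+10.$$
The overall model is therefore given by

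$$t^{-12}m=t^{-10}(\zeta-\xi^2)+7V(\zeta)-4U(\xi). \tag{3.2}$$

It is minimized subject to
$$|\xi-1|\le r_1,\qquad|\zeta-1|\le r_2,\qquad\zeta-\xi^2\ge-t^{12}\xi^{14}+t^{14}\xi^{16}.$$
The bound $y\le\frac15$ is irrelevant for small $t$. Define
$$\Phi(\xi)=7V(\xi^2)-4U(\xi)=105\xi^4-432\xi^2+480\xi-150,$$
$$\Xi=\{\xi\mid|\xi-1|\le r_1,\ |\xi^2-1|\le r_2\}.$$

The cubic $\Phi'(\xi)/12=35\xi^3-72\xi+40$ has local minimum value $40-48\sqrt{24/35}>0$. It thus has a single real root $\xi_0$, and a sign check gives $-1.66<\xi_0<-1.65$. So $\Phi$ decreases strictly to the left of $\xi_0$ and increases strictly to its right. In each case used below, $\Phi$ has a unique minimizer $\hat\xi$ on $\Xi$, which is either $\xi_0$ or the leftmost point of $\Xi$.

For small $t$ the point $(\hat\xi,\hat\xi^2)$ is feasible, so the minimum of (3.2) is at most $\Phi(\hat\xi)$. At all feasible points, the first term of (3.2) is at least $-O(t^2)$ and the other terms are bounded. Hence $\zeta-\xi^2\to0$ at global minimizers as $t\to0$, and each of their limit points minimizes $\Phi$ on $\Xi$. It follows that all global minimizers tend to $(\hat\xi,\hat\xi^2)$ and that the minimum value tends to $\Phi(\hat\xi)$. Since $\Phi(1)=3$, we obtain

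$$\begin{aligned}
t^{-12}\delta m&\to D=3-\Phi(\hat\xi), &\qquad t^{-12}\epsilon_1&\to E_1=4\big(U(\hat\xi)-\hat\xi^{12}\big),\\
t^{-12}\delta f&\to3(1-\hat\xi^{12}), & t^{-12}\epsilon_2&\to E_2=7\big(\hat\xi^{12}-V(\hat\xi^2)\big).
\end{aligned} \tag{3.3}$$

The limit for $\delta f$ comes from $\delta f=\delta m-\epsilon_1-\epsilon_2$.

If $\hat\xi^2\ne1$, both $|\delta m_i|$ are of exact order $t^2$, so both elements are meaningful. By (2.2), the thresholds separating good, fair and poor elements are then $\delta m/8$ and $3\delta m/8$.

*Ten iterations.* We evaluate (3.3) in the following cases. Decimals in the last three rows are rounded.

| iterations | $r_1$ | $r_2$ | $\hat\xi$ | $D$ | $E_1$ | $E_2$ | ratings |
|---|---|---|---|---|---|---|---|
| 0–6 | $9/2$ | $126,63,\dots,63/32$ | $\xi_0$ | in $(1342,1344)$ | $<116$ | $>2400$ | good, poor |
| 7 | $9/2$ | $63/64$ | $-\sqrt{127}/8$ | 1273.0 | 1175.8 | 277.3 | poor, fair |
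| 8 | $9/4$ | $63/64$ | $-5/4$ | 1171.7 | 1174.3 | 38.0 | poor, good |
| 9 | $9/8$ | $63/64$ | $-1/8$ | 219.7 | 284.1 | $-67.4$ | poor, good |

In the first row, $\xi_0\in\Xi$ because $1.66^2-1<63/32$. The bounds on $D$ follow from $\Phi(-1.65)=-1339.85\ldots$ and $0\le\Phi'<19$ on $[\xi_0,-1.65]$. The bounds on the errors follow from
$$E_1\le4\big(U(-1.66)-1.65^{12}\big),\qquad E_2\ge7\big(1.65^{12}-V(1.66^2)\big).$$

In the first three rows $|\hat\xi|>1$, so $\delta f<0$ and the step is rejected. In the last row $\delta f/\delta m$ tends to $0.0136\ldots>\eta_1$, so the step is accepted. All comparisons are strict and there are finitely many of them. They therefore hold whenever $0<|t|\le t_*$, for some $t_*>0$. The ratings then produce exactly the radii listed for the next iteration.

*The accepted point.* In the last row, the limit $(-\frac18,\frac1{64})$ is the lower left corner of the box, and it is feasible. For small $t$, both partial derivatives of (3.2) are positive in a fixed neighbourhood of this corner. After reducing $t_*$, the global minimizer is thus *exactly* the corner.

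The new iterate is $(t',t'^2)$ with $t'=-t/8$. The new radii are
$$\tfrac12\cdot\tfrac98|t|=\tfrac92|t'|,\qquad 2\cdot\tfrac{63}{64}t^2=126t'^2.$$
This is the initial configuration with $t'$ in place of $t$, which proves (3.1). The iterates are interior because $b(t)<t^2<\frac15$.

*The decrease.* Let $w=(t,t^2)$, $w'=(t,b(t))$ and $g'=(1+42t^{10})(-b'(t),1)$. Then $P_X(w'-g')=w'$. Since $P_X$ is nonexpansive,
$$\alpha\le2\|w-w'\|+\|\nabla f(w)-g'\|=O(|t|^{11}).$$
The table gives $\delta m\ge200t^{12}$ for small $t$. Hence $\delta m\ge\alpha^2$ after a last reduction of $t_*$. $\square$

The inequality $\delta m_k\ge\alpha_k^2$ implies conditions (2.47), (5.7) and (5.8) of [7]. The additional ball constraint (2.20) of that paper is redundant here if its norm is $\ell_\infty$ and $\nu_2=1$. The run thus belongs even to the main class of algorithms in [7].

There is no conflict with Theorems 18 and 19 of [7]. Their assumptions AS.14 and AS.15 would require a decrease of order $|t|$ from a step ending in the interior, whereas the best available decrease is of order $t^{12}$. Theorem 2 shows that these assumptions can exclude the global minimizer of the model, and that the conclusions of both theorems can fail without them.

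## 4 When the correct active set is identified

### 4.1 Geometric analysis

Let $x_*\in X$ be such that $A_*=A(x_*)$ is nonempty and the gradients $\{\nabla c_j(x_*)\}_{j\in A_*}$ are linearly independent. In a small neighbourhood of $x_*$, the equations $c_j=0$ $(j\in A_*)$ define a $C^1$ manifold $M\subseteq X$. We denote its tangent space at $x$ by $T(x)$. A feasible point near $x_*$ has active set $A_*$ exactly when it lies in $M$.

For $x$ near $x_*$, let $\bar x$ be a nearest point of $M$, and put $d(x)=\|x-\bar x\|$ and $d_k=d(x_k)$. For a nonempty $I\subseteq\{1,\dots,p\}$, let $P_I$ be the orthogonal projector onto $\sum_{i\in I}\mathcal R_i$.

**AS.4** The iterates converge to such a point $x_*$, and $-\nabla f(x_*)=\sum_{j\in A_*}\lambda_j\nabla c_j(x_*)$ with all $\lambda_j>0$.

We shall add one of the following two assumptions.

**AS.5** For every nonempty $I$, the dimension of $P_IT(x)$ is constant for $x\in M$ near $x_*$.

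**AS.6** The functions $f$ and $c_j$ are twice continuously differentiable near $x_*$, and $\nabla^2f(x_*)+\sum_{j\in A_*}\lambda_j\nabla^2c_j(x_*)$ is positive definite on $T(x_*)$.

AS.5 resembles Janin's constant rank constraint qualification [8], but it couples the constraints with the element subspaces. It holds when the active constraints are linear, and also when $p=1$. Since rank is lower semicontinuous, it holds at an open dense set of points of $M$. It fails in (1.1), where the tangent to the boundary is horizontal only at the origin.

**Lemma 3** *Assume AS.1, AS.2 and AS.4. There is a $\kappa_2>0$ such that the following statements hold.*

1. *If $x\in X$ and $y\in M$ tend to $x_*$, and $v$ tends to $\nabla f(x_*)$, then*
$$\langle v,x-y\rangle\ge\kappa_2d(x)+o(\|x-y\|). \tag{4.1}$$
2. *If $x\in X$ tends to $x_*$ and $w\in N_X(x)$ tends to $-\nabla f(x_*)$, then eventually $x\in M$.*
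3. *If AS.5 holds, there is a $\kappa_3$ such that, for every $I$ and all $a,b\in M$ near $x_*$, some $y\in M$ satisfies $P_Iy=P_Ia$ and $\|y-b\|\le\kappa_3\|P_I(a-b)\|$.*

**Proof.** For $j\in A_*$ we have $\langle\nabla c_j(x_*),x-y\rangle=c_j(x)+o(\|x-y\|)$. Hence
$$\langle v,x-y\rangle=\sum_{j\in A_*}\lambda_j|c_j(x)|+o(\|x-y\|).$$
The implicit function theorem gives $d(x)=O(\sum_{j\in A_*}|c_j(x)|)$, and (4.1) follows.

The second statement is classical (see [1]). Write $w=\sum_{j\in A_*}\lambda_j'\nabla c_j(x)$, where $\lambda_j'=0$ if $c_j(x)<0$. Linear independence gives $\lambda_j'\to\lambda_j>0$, so all these constraints are eventually active.

For the third statement, apply the constant rank theorem to the restriction of $P_I$ to $M$. In suitable local $C^1$ coordinates on $M$ and on the target space, this map is $(\xi,\zeta)\mapsto(\xi,0)$. Let $y$ have the $\xi$-coordinates of $a$ and the $\zeta$-coordinates of $b$. The bound follows because both coordinate maps are locally bi-Lipschitz. $\square$

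### 4.2 Two sufficient conditions

We first bound the model decrease from below.

**Lemma 4** *Assume AS.1–AS.4. There is a $\kappa_4>0$ such that, for all large $k$,*

$$\delta m_k\ge\kappa_4\min\{d_k,\Delta_{min,k}\}\quad\text{and}\quad\delta m_k\ge\kappa_4\alpha_k\min\{\alpha_k,\Delta_{min,k}\}. \tag{4.2}$$

**Proof.** Every feasible step of length at most $\Delta_{min,k}/\sigma$ ends in $B_k$.

If $d_k>0$, consider the step $t(\bar x_k-x_k)$ with $t=\min\{1,\Delta_{min,k}/(\sigma d_k)\}$. By (4.1), it decreases the model by at least $td_k(\kappa_2-o(1))-\frac12pLt^2d_k^2$. This gives the first bound, as $d_k\to0$.

If $\alpha_k>0$, the vector $v=P_X(x_k-g_k)-x_k$ satisfies $\langle g_k,v\rangle\le-\alpha_k^2$. The step $tv$ with $t=\min\{1/(pL),\Delta_{min,k}/(\sigma\alpha_k)\}$ decreases the model by at least $t\alpha_k^2/2$. This gives the second bound. $\square$

The next lemma is the central one. It places no restriction on the ratios between the radii.

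**Lemma 5** *Assume AS.1–AS.4. Let $K$ be an infinite set of successful iterations along which $d_k=o(\Delta_{min,k})$. Suppose that AS.5 holds, or that $\|s_k\|=O(\Delta_{min,k})$ along $K$. Then $x_{k+1}\in M$ for all large $k\in K$.*

**Proof.** Along $K$ we have $s_k\to0$, so $v_k=\nabla m_k(x_{k+1})\to\nabla f(x_*)$. The feasible point $x_k$ is interior to each of the $p$ cylinders defining $B_k$. The normal cone sum rule [10, Corollary 23.8.1] therefore gives vectors $n_{i,k}\in\mathcal R_i$, normal to these cylinders at $x_{k+1}$, such that

$$-v_k-\sum_{i=1}^pn_{i,k}\in N_X(x_{k+1}). \tag{4.3}$$

The $i$-th cylinder contains the Euclidean ball of radius $\Delta_{i,k}/\sigma$ about $x_k$. Hence

$$\langle n_{i,k},s_k\rangle\ge\|n_{i,k}\|\Delta_{i,k}/\sigma. \tag{4.4}$$

By Lemma 3(2), it suffices to prove that every $n_{i,k}$ tends to zero. Suppose not. After passing to a subsequence, there are a nonempty set $I$ and an $\varepsilon>0$ such that $\|n_{i,k}\|\ge\varepsilon$ for $i\in I$, while $n_{i,k}\to0$ for $i\notin I$. Put $D_k=\max_{i\in I}\Delta_{i,k}$.

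We claim that there are points $y_k\in M$ tending to $x_*$ with

$$P_Iy_k=P_I\bar x_k,\qquad\|x_{k+1}-y_k\|=O(D_k+d_{k+1}). \tag{4.5}$$

If $\|s_k\|=O(\Delta_{min,k})$, take $y_k=\bar x_k$. Under AS.5, apply Lemma 3(3) with $a=\bar x_k$ and $b=\bar x_{k+1}$. Then (4.5) follows from
$$\|P_I(\bar x_{k+1}-\bar x_k)\|\le\|P_Is_k\|+d_k+d_{k+1}$$
and $\|P_Is_k\|=O(\max_{i\in I}\|P_is_k\|)=O(D_k)$.

For $i\in I$ and large $k$, (4.4) and (4.5) give
$$\langle n_{i,k},x_{k+1}-y_k\rangle=\langle n_{i,k},s_k+x_k-\bar x_k\rangle\ge\|n_{i,k}\|\Big(\frac{\Delta_{i,k}}\sigma-d_k\Big)\ge\frac{\varepsilon\Delta_{i,k}}{2\sigma}.$$
We now use (4.3), and apply (4.1) with $v=v_k+\sum_{i\notin I}n_{i,k}$, to obtain
$$0\ge\Big\langle v_k+\sum_in_{i,k},\,x_{k+1}-y_k\Big\rangle\ge\kappa_2d_{k+1}+\frac{\varepsilon D_k}{2\sigma}+o(D_k+d_{k+1}).$$
This is impossible because $D_k>0$. $\square$

**Theorem 6** *Assume AS.1–AS.4, and either AS.5 or AS.6. Then $A(x_k)=A_*$ for all sufficiently large $k$.*

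**Proof.** If only finitely many iterations are successful, then eventually $x_k=x_*$. We therefore assume that infinitely many are.

*The case of AS.5.* Apply Lemma 5 to the successful iterations with $d_k=0$, if there are infinitely many. This shows that, for large $k$, $x_k\in M$ implies $x_{k+1}\in M$. By the same lemma, it now suffices to find an infinite set of successful iterations along which $d_k=o(\Delta_{min,k})$.

Such a set exists if $\Delta_{min,k}$ does not tend to zero along the successful iterations, because $d_k\to0$. Otherwise there are infinitely many pairs $r<l$ of consecutive successful iterations with $\Delta_{min,l}<\Delta_{min,r}$. For such a pair, let $k$ be the last index in $[r,l)$ with $\Delta_{min,k+1}<\Delta_{min,k}$. No radius grows at an unsuccessful iteration, so $\Delta_{min,k+1}=\Delta_{min,l}$. By (2.3) and (4.2),
$$\kappa_4\min\{d_k,\Delta_{min,l}\}\le\kappa_1\Delta_{min,l}^2.$$
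Since $\Delta_{min,l}\to0$, we deduce that $d_k=O(\Delta_{min,l}^2)$. If $k=r$, select iteration $r$. If $k>r$, then $x_k=x_l$ and we select iteration $l$. The selected iterations form the required set.

*The case of AS.6.* The point $x_*$ is a minimizer of $f|_M$ with positive definite Hessian. By (4.1) and the mean value theorem, $f(x)-f(\bar x)$ lies between two positive multiples of $d(x)$ for $x\in X$ near $x_*$. Thus, up to positive constant factors,

$$f(x)-f(x_*)\asymp d(x)+\|x-x_*\|^2. \tag{4.6}$$

Let $x_k^+=P_X(x_k-g_k)$. Then $x_k^+\to x_*$ and $x_k-x_k^+-g_k\in N_X(x_k^+)$. Lemma 3(2) shows that $x_k^+\in M$ for large $k$. The same inclusion shows that the component of $\nabla f(x_k^+)$ in $T(x_k^+)$ is $O(\alpha_k)$. By AS.6, $\|x_k^+-x_*\|=O(\alpha_k)$, and therefore

$$\|x_k-x_*\|=O(\alpha_k). \tag{4.7}$$

Consider a large $k$ for which $\Delta=\Delta_{min,k+1}<\Delta_{min,k}$. By (2.3) and the second bound in (4.2), $\alpha_k=O(\Delta)$. Then (4.7) gives $d_k\le\|x_k-x_*\|=O(\Delta)$. With (2.3), the first bound in (4.2) improves this to $d_k=O(\Delta^2)$. By (4.6),
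$$f(x_{k+1})-f(x_*)\le f(x_k)-f(x_*)=O(\Delta_{min,k+1}^2).$$

At every other iteration, $f$ does not increase and $\Delta_{min}$ does not decrease. Induction therefore gives $f(x_k)-f(x_*)=O(\Delta_{min,k}^2)$ for all large $k$.

Using (4.6) at $x_k$ and $x_{k+1}$, we find that $\|s_k\|=O(\Delta_{min,k})$ at successful iterations. We also find that $\sqrt{d_k}=O(\Delta_{min,k})$, whence $d_k=o(\Delta_{min,k})$. Lemma 5 now applies to the set of all successful iterations. $\square$

### 4.3 The rank condition is sharp

We now take any $X$ satisfying AS.2 and any $x_*$ as at the start of Section 4.1. Fix numbers $\lambda_j>0$ $(j\in A_*)$, and put
$$\nu(x)=\sum_{j\in A_*}\lambda_j\nabla c_j(x),\qquad F_*=x_*+\nu(x_*).$$
Let $\mathcal R$ be a subspace, with orthogonal projector $P$, such that

$$\dim PT(x)\ \text{ is not constant on any neighbourhood of }x_*\text{ in }M. \tag{4.8}$$

We first show that a thin trust region can push a projection off $M$.

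**Lemma 7** *Assume (4.8) and let $\varepsilon>0$. There are $a\in M$ and $\bar\Delta>0$, with $\|a-x_*\|\le\varepsilon$ and $\|a+\nu(a)-F_*\|\le\varepsilon$, that have the following property. For every $\Delta\in(0,\bar\Delta)$ there is an $F$ with $\|F-F_*\|\le\varepsilon$ whose projection $b$ onto*
$$\{x\in X\mid\|P(x-a)\|\le\Delta\}$$
*satisfies $\|b-x_*\|\le\varepsilon$ and $A(b)\ne A_*$.*

**Proof.** By lower semicontinuity of rank, there are points $a\in M$ arbitrarily close to $x_*$ with $\dim PT(a)>\dim PT(x_*)$. For each of them, choose $v\in T(a)$ such that $h=Pv$ is a unit vector orthogonal to $PT(x_*)$. Since $h\in\mathcal R$, it is also orthogonal to $T(x_*)$. Thus $h=\sum_{j\in A_*}\omega_j\nabla c_j(x_*)$.

Changing the sign of $v$ if necessary, assume that $\max_j\omega_j=\max_j|\omega_j|$. This number is bounded away from zero, independently of $a$. Let $\rho=\min\{\lambda_j/\omega_j\mid\omega_j>0\}$, attained at $j=l$. Then

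$$\nu(x_*)=\rho h+\sum_{j\in A_*\setminus\{l\}}(\lambda_j-\rho\omega_j)\nabla c_j(x_*), \tag{4.9}$$

where all coefficients are nonnegative and bounded independently of $a$.

By linear independence, there is a $v'$ arbitrarily close to $v$ such that $\langle\nabla c_l(a),v'\rangle<0$ and $\langle\nabla c_j(a),v'\rangle=0$ for the other $j\in A_*$. Take a $C^1$ curve leaving $a$ with velocity $v'$, along which these other constraints remain zero. Initially the curve is feasible and has $c_l<0$.

For every small $\Delta>0$, the curve contains a point $b$ with $\|P(b-a)\|=\Delta$. We may choose it so that $b\to a$ and $P(b-a)/\Delta\to Pv'/\|Pv'\|$ as $\Delta\to0$. Define
$$F=b+\rho\,\frac{P(b-a)}\Delta+\sum_{j\in A_*\setminus\{l\}}(\lambda_j-\rho\omega_j)\nabla c_j(b).$$
Then $F-b$ is normal at $b$ to the set in the statement, so $b$ is the projection of $F$. By (4.9), all the required bounds hold if we choose first $a$ close to $x_*$, then $v'$ close to $v$, and finally $\bar\Delta$ small. $\square$

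To make the Algorithm meet this situation repeatedly, we add two free variables. The first, $u$, causes one radius to shrink. The second, $z$, acts as a clock that changes the local form of the objective. Prescribing a run and then interpolating a function through it is a standard device (see [3], for example).

**Theorem 8** *Assume AS.2, linear independence of the active gradients at $x_*$, and (4.8). Consider the feasible set $X\times\mathbf R^2$ and the subspaces $\mathcal R_1=\mathcal R\times\mathbf R\times\{0\}$ and $\mathcal R_2=\mathbf R^{n+2}$, with Euclidean norms.*

*For any admissible constants with $p=2$ and $\gamma_3>1$, there are $C^\infty$ elements $f_1,f_2$, bounded and with bounded gradients, and starting data such that the Newton variant has these properties:*

1. *AS.1–AS.4 hold, with limit $(x_*,0,0)$ and multipliers $\lambda_j$;*
2. *every overall model is convex;*
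3. *infinitely many iterates have an active set different from $A_*$.*

**Proof.** Choose an even $q\ge4$ with $q\ge2/\mu_2$ and $2q\gamma_2^{q-1}\le1$. Write $w=(x,u,z)$ and set
$$f_1(w)=\tfrac12\|Px\|^2+u^q.$$

We shall prescribe the successive distinct iterates $w_t$, $t\ge0$. Their last coordinates $z_t$ decrease to zero, with gaps $\ell_t=z_t-z_{t+1}$. Near the hyperplane $z=z_t$, the element $f_2$ will coincide with
$$Q_t(w)=\tfrac12\|x-F_t\|^2-\tfrac12\|Px\|^2-e_tu+K_tu^2+\tau_t\frac{(z-z_{t+1})^2}{\ell_t^2}+C_t.$$
Here $C_0=0$, and $C_{t+1}$ is determined by

$$Q_{t+1}(w_{t+1})=Q_t(w_{t+1}). \tag{4.10}$$

*The data.* The run consists of stages $j=1,2,\dots$. Let $a_j$ and $\bar\Delta_j$ be given by Lemma 7 for $\varepsilon_j=2^{-j^2}$. Put $G_j=a_j+\nu(a_j)$, so that $P_X(G_j)=a_j$.

Stage $j$ begins at $(x,u)=(a_j,0)$, with the first radius equal to some $\Delta^{(j)}\in[1,\gamma_3^2]$. We take $\Delta^{(1)}=1$. Choose $\delta_j=\gamma_2^N\Delta^{(j)}$, with the integer $N$ so large that $\gamma_3^4\delta_j<\min\{\varepsilon_j,\bar\Delta_j\}$. Let $\hat F_j$ and $b_j$ be given by Lemma 7 for $\Delta=\gamma_3^3\delta_j$. The stage consists of the following moves from $w_t$ to $w_{t+1}$.

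| move | new $(x,u)$ | $F_t$ | $e_t$ | $K_t$ |
|---|---|---|---|---|
| 1 | $(a_j,\delta_j)$ | $G_j$ | $q\delta_j^{q-1}$ | 0 |
| 2 | $(a_j,\delta_j)$ | $G_j$ | $q\delta_j^{q-1}$ | 0 |
| 3 | $(a_j,0)$ | $G_j$ | $-q(q-2)\delta_j^{q-1}$ | 0 |
| 4 | $(b_j,0)$ | $\hat F_j$ | 0 | positive |
| 5 | $(a_j,0)$ | $G_j$ | 0 | positive |
| 6 | $(a_{j+1},0)$ | $G_{j+1}$ | 0 | positive |

We shall check that move 1 is accepted with first radius $\delta_j$, and that each accepted move multiplies this radius by $\gamma_3$. Move 5 is repeated until the radius is at least 1. The radius after move 6 then lies in $[1,\gamma_3^2]$, and it defines $\Delta^{(j+1)}$.

In stage $j$, take $\ell_t=2^{-j}$, except for the occurrences of move 5 other than the last. Give those positive gaps with sum at most $2^{-j}$. The gaps are summable, and we put $z_t=\sum_{r\ge t}\ell_r$.

For move 3, take $\tau_t=q^2\delta_j^q/\theta$. Choose all other $\tau_t>0$, and all positive $K_t$, so that
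$$\tau_t\le\delta_j^q,\qquad\max\{\tau_t/\ell_t^2,K_t\}\le\exp(-1/\ell_t-1/\ell_{t-1}),$$
where $\ell_{-1}=1$.

*The function.* We claim that all coefficients of the polynomial $Q_t-Q_{t+1}$ are $O(\ell_t^m)$, for every $m$. Changes in $F_t$ or $e_t$, and the coefficient $\tau_t/\ell_t^2$ of move 3, contribute only when $\ell_t=2^{-j}$. Their contributions are $O(4^j\varepsilon_j)$. The other nonconstant contributions are $O(e^{-1/\ell_t})$. The claim for the constant term follows from (4.10) and the boundedness of $\{w_t\}$.

In particular, $Q_t$ converges to
$$Q_\infty=\tfrac12\|x-F_*\|^2-\tfrac12\|Px\|^2+\text{const}.$$
Let $\chi$ be a $C^\infty$ function equal to 0 on $(-\infty,\frac13]$ and to 1 on $[\frac23,\infty)$. Define
$$f_2=Q_\infty+\sum_{t\ge0}\chi\Big(\frac{z-z_{t+1}}{\ell_t}\Big)(Q_t-Q_{t+1}).$$
By the claim, this series and all its derivatives converge uniformly on compact sets. Hence $f_2$ is $C^\infty$. It equals $Q_t$ near $z=z_t$, and $Q_\infty$ for $z\le0$. It follows that $-\nabla f(x_*,0,0)=(\nu(x_*),0,0)$.

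*The run.* Ignore the second radius for the moment. The overall model at $w_t$ is the sum of $\frac12\|x-F_t\|^2$, a convex function of $u$, and $\tau_t(z-z_{t+1})^2/\ell_t^2$. It is convex, every trial point has $z=z_{t+1}$, and $\delta m\ge\tau_t$. We write $\delta=\delta_j$ and let $\Delta$ be the current first radius.

In move 1, the Taylor model of $u^q$ at $u=0$ vanishes. The trial point therefore has $(x,u)=(a_j,\Delta)$, and
$$\delta m=e_t\Delta+\tau_t,\qquad\delta m_1=0,\qquad\epsilon_1=\Delta^q.$$
Moreover $\epsilon_2=0$, because $Q_t-Q_{t+1}$ depends only on $z$ and vanishes at $z_{t+1}$.

- If $\Delta\ge\delta/\gamma_2$, then $\Delta^q\ge2e_t\Delta\ge\delta m$. The step is rejected, element 1 is poor, and $\Delta$ is multiplied by $\gamma_2$.
- When $\Delta=\delta$, we have $\Delta^q\le\delta m/q\le\mu_2\delta m/2$. Element 1 is good, and the step is accepted because $1-\mu_2/2>\eta_1$ by (2.1).

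In move 2, the model in $u$ is strictly convex and stationary at $u=\delta$. Only $z$ changes.

In move 3, the model in $u$ has slope $q(q-1)\delta^{q-1}$ and curvature $q(q-1)\delta^{q-2}$. The step in $u$ is thus $-\delta$, which lies within the radius. The error is $\epsilon_1=-\frac12(q-1)(q-2)\delta^q$. It is negative and satisfies $|\epsilon_1|\le\theta\tau_t\le\theta\,\delta m$.

In moves 4–6, $u$ remains zero, and the new $x$ is the projection of $F_t$ onto the part of $X$ allowed by the first radius. In move 4 this radius is $\gamma_3^3\delta$, so the projection is $b_j$. In move 5 the radius exceeds $\|P(b_j-a_j)\|$, so the projection is $a_j$. In move 6 the radius is at least $1>\|a_j-a_{j+1}\|$, so the projection is $a_{j+1}$.

In moves 2–6, (4.10) gives $\epsilon_2=0$. Except in move 3, we also have $\epsilon_1=0$, since $u$ does not change. These steps are therefore accepted, and both elements are good by Lemma 1. This verifies the prescribed radii.

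Element 2 is good throughout, so its radius never decreases. All the steps above are bounded, and a large $\Delta_{2,0}$ makes this radius inactive at every iteration.

Finally, multiply each $f_i$ by a smooth, compactly supported function of $P_iw$ that equals one on a sufficiently large ball. This leaves the run unchanged and ensures AS.1, AS.3 and the stated boundedness. The iterates converge to $(x_*,0,0)$, and move 4 loses the active set in every stage. $\square$

For the structure in Theorem 8, AS.5 says exactly that $\dim PT(x)$ is locally constant. Theorems 6 and 8 thus show that, for this structure and $\gamma_3>1$, constant rank is necessary and sufficient for every run satisfying AS.1–AS.4 to identify the active set.

As an example, let $X$ be the Euclidean unit ball and let $\mathcal R$ be a proper subspace. On the unit sphere, $\dim PT(x)$ equals $\dim\mathcal R-1$ if $x\in\mathcal R$, and $\dim\mathcal R$ otherwise. Hence (4.8) holds exactly when $x_*\in\mathcal R$. For a coordinate subspace, this means that the solution is supported on the variables of that subspace.

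## 5 Extensions

### 5.1 Inexact steps

Global minimization makes the counterexamples stronger, but Theorem 6 needs less. Its proof remains valid for steps ending in $B_k$ that satisfy two conditions:

1. The decrease $\delta m_k$ is at least a fixed fraction of the best decrease over feasible steps of length at most $\Delta_{min,k}/\sigma$.
2. Along the successful iterations, the distance from $-\nabla m_k(x_{k+1})$ to $N_{B_k}(x_{k+1})$ tends to zero.

The first condition gives Lemma 4. The residual in the second can be absorbed into $v_k$ in (4.3).

### 5.2 The auxiliary criticality measure

The identification theory in [7] uses an auxiliary measure $\bar\alpha_k$. It must be positive at noncritical points, and bounded away from zero when a trial step near the solution misses the correct active set. One may therefore also read the open question as asking whether identification follows from

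$$\delta m_k\ge\kappa\,\bar\alpha_k\min\Big\{\frac{\bar\alpha_k}{\beta_k},\ \max\big[\Delta_{min,k},\|s_k\|_\infty\big]\Big\}, \tag{5.1}$$

where $\kappa\in(0,1)$, $\beta_k\ge1$ bounds the model curvature, and steps are otherwise arbitrary. The answer is again negative, although for the simpler reason that (5.1) admits wasteful trial steps.

Take $f_1(y,u)=y+u^2$ and $f_2(z)=z^2$ on $[0,1]\times[-1,1]^2$. Use $\ell_\infty$ norms, a linear model for $f_1$, the exact model for $f_2$, the constants (2.2) and the largest ratios in step 4. Start from $(\frac12,0,0)$ with both radii equal to 1. The second radius never decreases.

At $(y,0,0)$ with first radius $2y$, try the step $(-y,y,\sqrt{y-y^2})$ twice. Each time, $\delta m=\epsilon_1=y^2$ and $\delta f=0$, so the step is rejected and the first radius is halved. Then take the step $(-y/2,0,0)$. It is modelled exactly, and it reproduces the initial configuration with $y/2$ in place of $y$.

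Set $\bar\alpha_k=y$ for the two rejected steps, which have the correct active set, and $\bar\alpha_k=1$ for the accepted one. Then (5.1) and both requirements on $\bar\alpha_k$ hold. The iterates converge to the origin, and the bound $y\ge0$ is never active at an iterate.

## 6 Conclusions

Giving each element its own radius can destroy finite identification of the active set, even on a polynomial problem in two variables with Newton models and exact steps. For runs satisfying AS.1–AS.4, identification is recovered under a constant rank condition or second-order sufficiency. The rank condition covers linear constraints, and it is sharp in the sense of Theorem 8.

Our examples use specially chosen starting points and radii. We have not determined whether failure can occur for an open set of starting data.
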